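# Logarithmic Regret for Guaranteed Display Pacing under Arbitrary Distribution Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

In guaranteed display (GD) advertising, a publisher assigns $T$ impressions online to $M$ campaigns with budgets $B_1,\dots,B_M$. Dai et al. (2023) give an $O(\sqrt T)$ regret bound for i.i.d. impressions with beta-distributed qualities. This paper presents BridgePacing, which corrects dual prices by the probability of completing all contracts. For independent beta qualities, and for every law on $[0,1]^M$ with a log-concave distribution function, its expected regret is at most $\sum_j(2+\ln B_j)$. The bound holds for all horizons and budgets, even if the known law changes arbitrarily at every impression, and the realized regret has an exponential tail. Errors in the forecast of the laws cost at most a constant times their total squared Hellinger distance. A matching lower bound determines the minimax regret, up to universal constants, jointly in the budgets and the forecast error.

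## 1 Introduction

A GD contract promises an advertiser a fixed number of impressions. The publisher must honor many such contracts at once, and wants to fill each with impressions of high quality, such as a high predicted click-through rate. Dai et al. (2023) approach this task with RCPacing, which updates dual variables in percentile space. Their Theorem 1 bounds its regret by $O(\sqrt T)$ when arrivals are i.i.d. from a known law, qualities have beta marginals, and budgets are proportional to $T$.

Three difficulties lie outside that theorem:

- **Drift.** The quality distribution changes during delivery.
- **Unequal budgets.** Small contracts run beside large ones, so $\min_j B_j/T$ can be tiny.
- **Forecast error.** Real traffic departs from its forecast and may be dependent over time.

We improve the rate and address all three. Put
$$\Lambda=\sum_{j=1}^M(2+\ln B_j).$$
Our contributions are the following.

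- We prove expected regret at most $\Lambda$, with an exponential tail, for any known sequence of laws with log-concave distribution functions. No non-degeneracy condition, density bound or limit on the drift is needed. Reweighting the laws by a factor of at most $K$ changes the bound to $K\Lambda$ (Theorem 1).
- We show that on an arbitrary arrival process the same algorithm pays only an additional term quadratic in the Hellinger error of the forecast (Theorem 1).
- We show that both terms are optimal for every budget vector with $2\sum_jB_j\le T$ (Theorem 2).
- We show that some condition on the joint law is necessary, since beta marginals alone can force regret $\Omega(\sqrt T)$ (Theorem 3).

## 2 Related Work

Most bounds below $\sqrt T$ for continuous values concern i.i.d. arrivals. Balseiro, Lu and Mirrokni (2020) give the $O(\sqrt T)$ mirror descent analysis on which RCPacing is based. Under non-degeneracy conditions, Li and Ye (2022) obtain $O(\log T\log\log T)$, Bray (2025) obtains $\Theta(\log T)$, and Lyu (2026) reaches $O(\log T)$ with a first-order method. Jiang, Ma and Zhang (2025), Chen and Wang (2025) and Zhang (2026) replace non-degeneracy by conditions on densities and obtain $O(\log^2T)$.

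A second line of work allows drift. Jiang, Li and Zhang (2025) use a forecast, as we do, and prove $O(\max\{\sqrt T,W_T\})$, where $W_T$ is the total Wasserstein error. Xu et al. (2026) obtain $O(\log^2T)$ in a large-resource regime under regularity conditions. Feng, Jiang and Wang (2026) obtain polylogarithmic regret under density and coverage bounds. These papers allow more general resource consumption than we do, and the last two need only one sample per period. For the assignment problem with a regular forecast, our bound has the optimal order in every budget and in the forecast error.

Our proof draws on several earlier ideas. Steering a process by the probability of a terminal event is Doob's transform, as used in control by Todorov (2009). Etesami, Mahloujifar and Mahmoody (2020) steer product measures online to obtain concentration. Proposition 1 is an inequality of the type introduced by Maurey (1991). Lemma 2 is inspired by the variance bound of Delalande and Mérigot (2023) for optimal transport duals, although it needs only a log-concave distribution function. Proposition 2 is a standard consequence of the van der Waerden permanent inequality; see also Gurvits (2008).

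## 3 Preliminaries

### Problem Formulation

The budgets $B_j$ are positive integers. At time $t=1,\dots,T$, the algorithm sees qualities $v_t\in[0,1]^M$ and irrevocably chooses $j_t\in\{0,1,\dots,M\}$. Campaign $j$ may be chosen at most $B_j$ times. Option $0$ discards the impression and has quality $v_{t0}=0$.

Let $\mathrm{OPT}$ be the largest total quality of a feasible assignment of the realized sequence, and let
$$\mathrm{Reg}=\mathrm{OPT}-\sum_{t=1}^T v_{tj_t}.$$
Then $\mathbb E\,\mathrm{Reg}$ is the regret studied by Dai et al.

The algorithm receives a *forecast* $Q_1,\dots,Q_T$ of laws on $[0,1]^M$. The true conditional law of $v_t$, given all earlier qualities and decisions, is $P_t$. The forecast is *exact* if $P_t=Q_t$ for all $t$.

### The Dual Plan

For prices $\alpha\ge0$ with $\alpha_0=0$, define
$$U(v)=\max_{0\le j\le M}(v_j-\alpha_j),\qquad D(\alpha)=\sum_{j=1}^M\alpha_jB_j+\sum_{t=1}^T\mathbb E_{Q_t}U(v).$$
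Fix a minimizer $\alpha$ of $D$. Let $p_{tj}$ be the probability under $Q_t$ that option $j$ wins the maximum in $U$. By Lemma 1, ties can be broken so that $\bar n_j=\sum_{t\le T}p_{tj}$ satisfies
$$\bar n_j\le B_j,\quad\text{with equality if }\alpha_j>0\qquad(1\le j\le M).\tag{1}$$
We call $(\alpha,p)$ the *plan*.

## 4 Motivation

### Assumptions

Let $K\ge1$. A law $Q$ on $[0,1]^M$ is **$K$-regular** if $dQ=f\,d\nu$, where

- $\nu$ is a law on $[0,1]^M$ whose distribution function $F(x)=\nu\{v\le x\}$ is log-concave on $\mathbb R^M$;
- $f_0\le f\le Kf_0$ for some $f_0>0$.

We assume that every $Q_t$ is $K$-regular. We assume nothing about $P_t$.

Every log-concave law on the cube is $1$-regular, because convex combinations of lower orthants are lower orthants. This covers point masses and products of beta laws with parameters at least $1$. Such beta marginals joined by a copula with density in $[f_0,Kf_0]$ give a $K$-regular law.

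The Box–Cox model used in RCPacing is also covered when its exponents are at most $1$. Suppose the transformed qualities are jointly normal, with any correlation, conditioned on $v\in[0,1]^M$. Then $F$ is a nondecreasing log-concave function composed with concave maps, so the law is $1$-regular.

### Motivation

Logarithmic bounds usually come from curvature of $D$ near its minimizer. Here $D$ can have kinks and flat pieces, since narrow regular laws can be placed anywhere in the cube.

We use a different mechanism. Suppose the fixed prices $\alpha$ were used throughout, ignoring budgets. With some probability $Z$, the winners would happen to fill the planned quotas exactly. We show that an online algorithm can force this event at an expected cost of at most $2K\ln(1/Z)$. Moreover, $Z$ is a multiple of the permanent of a doubly stochastic matrix. For given quotas it is therefore smallest when the win probabilities are constant in time, so drift cannot worsen the bound.

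## 5 Bridge Pacing Algorithm

### Completion Probabilities

For $0\le j\le M$, set the quota $n_j=\lceil\bar n_j\rceil$, and let $T'=\sum_{j=0}^Mn_j\in[T,T+M]$. If $T'>T$, add fictitious periods with
$$p_{tj}=\frac{n_j-\bar n_j}{T'-T},\qquad T<t\le T'.$$
Each $p_t$ is a probability vector, and $\sum_{t\le T'}p_t=n$.

Let $J_t\sim p_t$ be independent, and let $e_j$ denote the unit vectors. For $b\in\mathbb Z^{M+1}$, define
$$Z_t(b)=\Pr\Big(\sum_{s=t}^{T'}e_{J_s}=b\Big).$$
Then $Z_{T'+1}(b)=\mathbf 1\{b=0\}$ and
$$Z_t(b)=\sum_{j=0}^M p_{tj}Z_{t+1}(b-e_j).\tag{2}$$

### Allocation Rule

**Algorithm 1 (BridgePacing).** Start from $b_1=n$. For $t=1,\dots,T$:

1. Set $y_{tj}=Z_{t+1}(b_t-e_j)$ for $0\le j\le M$.
2. Observe $v_t$ and choose $j_t$ maximizing $v_{tj}-\alpha_j+2K\ln y_{tj}$, where $\ln0=-\infty$.
3. Set $b_{t+1}=b_t-e_{j_t}$.

### Full Delivery and the Stationary Case

Suppose $\sum_jB_j\le T$ and the forecast qualities are almost surely positive. Then $\bar n_j=B_j$ for every campaign. Otherwise (1) gives a campaign of price zero, so option $0$ never wins and $T=\sum_{j\ge1}\bar n_j<\sum_jB_j$, a contradiction. By Theorem 1, every contract is then delivered in full on every input.

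If the forecast is also stationary, averaging the tie-breaking rules gives $p_t=n/T$. Then $Z_t$ is multinomial, and the rule takes $O(M)$ operations:
$$j_t\in\arg\max_{j:\,b_{tj}>0}\Big\{v_{tj}-\alpha_j+2K\ln\frac{b_{tj}}{n_j}\Big\}.$$

### Computation under Drift

Given the plan, recursion (2) evaluates $Z$ on $O\big(T'\prod_j(B_j+1)\big)$ states.

For large $M$, note that $Z_t(b)\prod_jb_j!$ is the permanent of the matrix with $b_j$ copies of each column $(p_{sj})_{s\ge t}$. Its positivity is a bipartite matching question. The fully polynomial randomized approximation scheme of Jerrum, Sinclair and Vigoda (2004) estimates all positive $y_{tj}$ within factors $e^{\pm1/T}$, with total failure probability at most $1/T$. Accurate estimates lower each chosen score by at most $4K/T$, which adds $4K$ to (8) below. Coupling with a run in which failed estimates are corrected shows that failures add $O(1)$ in expectation.

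## 6 Theoretical Results

### Error Measure

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and let $W$ be the 1-Wasserstein distance for the sup norm. We measure forecast error by
$$\Delta_K(P,Q)=\inf_R\big\{2W(P,R)+8K\,H^2(R,Q)\big\},$$
where $R$ ranges over laws on $[0,1]^M$. In particular, $\Delta_K\le\min\{2W,\,8KH^2\}$.

### Regret Bounds

Theorem 1 in the appendix shows that, for every arrival process,
$$\boxed{\ \mathbb E\,\mathrm{Reg}\le K\sum_{j=1}^M(2+\ln B_j)+\sum_{t=1}^T\mathbb E\,\Delta_K(P_t,Q_t).\ }$$
The algorithm does not need to know the error. The table compares this with earlier bounds for $K=1$.

| Setting | Earlier bound | This paper |
|---|---|---|
| Known i.i.d. law, independent beta qualities | $O(\sqrt T)$ (Dai et al.) | $\Lambda$ |
| Arbitrary known drift | $O(\sqrt T)$ (Jiang, Li and Zhang); $O(\log^2T)$ under further conditions (Xu et al.) | $\Lambda$ |
| Total Wasserstein error $W_T$ | $O(\sqrt T+W_T)$ (Jiang, Li and Zhang) | $\Lambda+2W_T$ |
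| Beta parameter vector off by $\delta$ in each period | $O(\sqrt T+T\delta)$ (from the previous row) | $\Lambda+3T\delta^2$ |

Let $S=\sum_jB_j$, so that $\mathrm{Reg}\le S$ always. For $T\ge2S$, Theorems 1 and 2 show that the minimax regret over $1$-regular forecasts with total error at most $\mathcal E$ is
$$\Theta\big(\Lambda+\min\{\mathcal E,S\}\big),$$
with universal constants.

## 7 Conclusion

For regular quality distributions, known drift is compatible with regret logarithmic in each budget, and forecast error enters only to second order. These guarantees concern a new allocation rule and require a forecast. They make no claim about RCPacing's own update or about its smoothness index. The best dependence on $K$ is not determined here.

## Appendix

### Theoretical Proof

We use two classical results.

- **Prékopa (1973).** If $g(x,z)$ is log-concave, then so is $x\mapsto\int g(x,z)\,dz$.
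- **Egorychev (1981), Falikman (1981).** An $m\times m$ doubly stochastic matrix has permanent at least $m!/m^m$.

Throughout, $\kappa=2K$ and $\eta=1/(3K)$. Quality vectors include the coordinate $v_0=0$.

#### Definition 1

Given prices $\alpha\ge0$, the *loss* of decision $j_t$ is $\ell_t=U(v_t)-(v_{tj_t}-\alpha_{j_t})\ge0$. Every feasible assignment satisfies
$$\sum_tv_{tj_t}\le\sum_{j\ge1}\alpha_jB_j+\sum_tU(v_t)-\sum_t\ell_t,\tag{3}$$
with equality if it fills every campaign of positive price.

#### Definition 2

For $\varepsilon>0$ and $x\in\mathbb R^{M+1}$, let $L(x)=\varepsilon\ln\sum_je^{x_j/\varepsilon}$. Then $0\le L(x)-\max_jx_j\le\varepsilon\ln(M+1)$, and $\pi=\nabla L$ is a probability vector. For a direction $h$, put
$$\mu=\sum_j\pi_jh_j,\qquad\sigma^2=\sum_j\pi_j(h_j-\mu)^2.$$
Differentiation gives $\partial_hL=\mu$ and $\partial_h^2L=\sigma^2/\varepsilon$.

#### Lemma 1

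$D$ has a minimizer over $\alpha\ge0$, and at any minimizer there are randomized tie-breaking rules satisfying (1).

**Proof.** $D$ is finite, convex and at least $\sum_j\alpha_jB_j$, so it has a minimizer.

Let $I(v)$ be the set of maximizers in $U(v)$. The derivative of $\mathbb E_{Q_t}U$ in a price direction $h$, with $h_0=0$, is
$$\sum_I Q_t\{I(v)=I\}\max_{j\in I}(-h_j).$$
This is the support function of the polytope of vectors $-(p_{t1},\dots,p_{tM})$ obtainable by randomized tie-breaking. That polytope is therefore the subdifferential.

At a minimizer over the orthant, some subgradient $(B_j-\bar n_j)_{j\ge1}$ of $D$ is nonnegative and vanishes where $\alpha_j>0$. This is (1). ∎

#### Lemma 2

Let $\nu$ be a law on $[0,1]^M$ with log-concave distribution function $F$. Let $\varepsilon$ be sufficiently small, depending only on $\eta$. Then for all $d,h\in\mathbb R^{M+1}$ there is $k\in\mathbb R$ with
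$$\mathbb E_\nu\big[e^{-\eta L}(\mu-k)^2\big]\le\frac{1.19\,e^{-\eta}}{\varepsilon}\,\mathbb E_\nu\big[e^{-\eta L}\sigma^2\big],$$
where $L,\mu,\sigma$ are evaluated at $v+d$.

**Proof.** Let $\gamma,\gamma_0,\dots,\gamma_M$ be standard Gumbel variables, independent of each other and of $v$. Their distribution function is $\exp(-e^{-z})$, and their density is log-concave. For fixed $x$, the variable $\max_j(x_j+\varepsilon\gamma_j)$ has the law of $L(x)+\varepsilon\gamma$. Hence
$$G(z,d):=\Pr\big(L(v+d)+\varepsilon\gamma\le z\big)=\mathbb E\Big[\mathbf 1\{d_0+\varepsilon\gamma_0\le z\}\,F\big((z-d_j-\varepsilon\gamma_j)_{j\ge1}\big)\Big].$$
By Prékopa's theorem, $G$ is log-concave in $(z,d)$.

The function $\omega(x)=(e^{\eta x}-1)_+$ is log-concave. Applying the theorem again,
$$\Psi(c,d)=\int\omega(c-z)G(z,d)\,dz$$
is log-concave in $(c,d)$. By Fubini's theorem,
$$\Psi(c,d)=\mathbb E_\nu\,\Omega\big(c-L(v+d)\big),\qquad\text{where }\ \Omega(x)=\mathbb E\int_{-\infty}^{x-\varepsilon\gamma}\omega(u)\,du.$$
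Since $\mathbb Ee^{-\eta\varepsilon\gamma}=\Gamma(1+\eta\varepsilon)<\infty$, the function $\Omega$ is finite, positive and $C^2$, with
$$\Omega'(x)=e^{\eta x}\,\mathbb E\big(e^{-\eta\varepsilon\gamma}-e^{-\eta x}\big)_+>0,\qquad\Omega''(x)=\eta e^{\eta x}\,\mathbb E\big[e^{-\eta\varepsilon\gamma}\mathbf 1\{\varepsilon\gamma<x\}\big].$$

Take $c=L(d)+1+\sqrt\varepsilon$. Because $L(d)\le L(v+d)\le L(d)+1$, the argument $x=c-L(v+d)$ lies in $[\sqrt\varepsilon,1+\sqrt\varepsilon]$. On this interval, $\Omega'(x)\le a_1e^{\eta x}$ and $\Omega''(x)\ge a_2e^{\eta x}$, where
$$a_1=\mathbb E\big(e^{-\eta\varepsilon\gamma}-e^{-\eta(1+\sqrt\varepsilon)}\big)_+,\qquad a_2=\eta\,\mathbb E\big[e^{-\eta\varepsilon\gamma}\mathbf 1\{\gamma<\varepsilon^{-1/2}\}\big].$$

Choose $k=\mathbb E_\nu[\Omega'(x)\mu]/\mathbb E_\nu[\Omega'(x)]$. The positive log-concave function $s\mapsto\Psi(c+sk,d+sh)$ then has zero derivative at $0$, so its second derivative there is nonpositive. This says
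$$\mathbb E_\nu\big[\Omega''(x)(k-\mu)^2\big]\le\mathbb E_\nu\big[\Omega'(x)\sigma^2\big]/\varepsilon.$$
Inserting the two bounds and cancelling $e^{\eta c}$ gives the claim with $a_1/a_2$ in place of $1.19e^{-\eta}$. Finally, dominated convergence and $\eta\le1/3$ give
$$\lim_{\varepsilon\to0}\frac{a_1}{a_2}=e^{-\eta}\,\frac{e^\eta-1}{\eta}\le3(e^{1/3}-1)\,e^{-\eta}<1.19\,e^{-\eta}.\qquad∎$$

#### Lemma 3

Let $Y:[0,1]^M\to\mathbb R$ be $2$-Lipschitz in the sup norm, with $\mathbb E_Qe^{\eta Y}\le1$. Then $\mathbb E_PY\le\Delta_K(P,Q)$ for every law $P$ on $[0,1]^M$.

**Proof.** $Y$ is nonpositive somewhere, so $Y\le2$ everywhere. Put $\lambda=1/(8K)$. We claim that
$$\frac{u}{1-\lambda u}\le\frac{e^{\eta u}-1}{\eta}\qquad(u\le2).\tag{4}$$

For $0\le u\le2$, the inequality $\eta/2-\lambda\ge\lambda\eta$ gives $(1-\lambda u)(1+\eta u/2)\ge1$. The left side of (4) is then at most $u+\eta u^2/2$, which is at most the right side.

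For $u\le0$, the left side is at most $u/(1-\eta u/2)$, since $\lambda\le\eta/2$. That this is at most the right side is equivalent to $\tanh(\eta|u|/2)\le\eta|u|/2$.

By (4), $\mathbb E_Q(1-\lambda Y)^{-1}=1+\lambda\,\mathbb E_Q[Y/(1-\lambda Y)]\le1$. For any law $R$, the arithmetic–geometric mean inequality now gives
$$2-H^2(R,Q)=2\int\sqrt{dR\,dQ}\le\mathbb E_R(1-\lambda Y)+\mathbb E_Q(1-\lambda Y)^{-1}\le2-\lambda\,\mathbb E_RY.$$
Thus $\mathbb E_RY\le8KH^2(R,Q)$. Add $\mathbb E_PY-\mathbb E_RY\le2W(P,R)$ and take the infimum over $R$. ∎

#### Lemma 4

Let $r(m,b)$ be the least expected regret for one campaign with budget $b$ and $m$ independent uniform qualities. There is a universal $c_0>0$ with $r(2b,b)\ge c_0(2+\ln b)$ for all $b\ge1$.

This order is known (Bray 2025). We include a proof for completeness.

**Proof.** Let $0<b<m$ and $x=b/m$. Let $\tau$ be the $b$-th largest of the last $m-1$ qualities. It has mean $1-x$ and variance $x(1-x)/(m+1)$.

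Accepting the first quality $v$ adds $(\tau-v)_+$ to the regret of the remaining problem, and rejecting it adds $(v-\tau)_+$. If the acceptance probability is $q$, the expected addition is at least
$$\frac{1+\mathbb E\tau^2}2-\Big(q-\frac{q^2}2\Big)-(1-q)\,\mathbb E\tau=\frac{\operatorname{Var}\tau+(q-x)^2}2.$$
Therefore
$$r(m,b)\ge\min_{q\in[0,1]}\Big\{\frac{x(1-x)}{2(m+1)}+\frac{(q-x)^2}2+q\,r(m-1,b-1)+(1-q)\,r(m-1,b)\Big\}.\tag{5}$$

Put $w(m,b)=b(m-b)/(m(m-1))$. For $m\ge3$, direct calculation gives
$$x\,w(m-1,b-1)+(1-x)\,w(m-1,b)=w(m,b),$$
$$|w(m-1,b-1)-w(m-1,b)|\le\frac1{m-1}.$$
Using $u^2/2-a|u|\ge-a^2/2$ in (5), induction from $m=2$ yields $r(m,b)\ge C_mw(m,b)-C'_m$ for $0\le b\le m$, where
$$C_m=\sum_{i=3}^m\frac{i-1}{2i(i+1)}=\tfrac12\ln m+O(1),\qquad C'_m=\sum_{i=3}^m\frac{C_{i-1}^2}{2(i-1)^2}=O(1).$$
Since $w(2b,b)\ge1/4$, we get $r(2b,b)\ge\frac18\ln b-O(1)$. Also $r(2b,b)>0$ for each $b$ by (5). These two facts give $c_0$. ∎

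#### Proposition 1

Let $Q$ be $K$-regular, and fix prices $\alpha$. Let $J$ maximize $v_j-\alpha_j$ under any tie-breaking rule, and let $p$ be its law under $Q$. For $y\in[0,\infty)^{M+1}$ with $p\cdot y>0$, define
$$Y(v)=U(v)-\max_j\big(v_j-\alpha_j+\kappa\ln y_j\big)+\kappa\ln(p\cdot y).$$
Then $\mathbb E_Qe^{\eta Y}\le1$.

**Proof.** For strictly positive $y$, put
$$X_y=U(v)-\max_j(v_j-\alpha_j+\kappa\ln y_j),\qquad N(y)=\big(\mathbb E_Qe^{\eta X_y}\big)^{-1/(\eta\kappa)}.$$
The claim is $N(y)\ge p\cdot y$. We show that $N$ is convex and that $p\cdot y$ supports it at $y=\mathbf 1$.

*Step 1: a curvature bound.* Take $\varepsilon\le0.01$ small enough for Lemma 2, and let
$$A(d)=-\frac1\eta\ln\mathbb E_Q\exp\big(\eta U(v)-\eta L(v+d)\big).$$
Write $\tilde{\mathbb E}$ and $\widetilde{\operatorname{Var}}$ for moments under the law proportional to $fe^{\eta U}e^{-\eta L(v+d)}d\nu$. Then $q:=\nabla A=\tilde{\mathbb E}\pi$ is a probability vector, and
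$$\partial_h^2A=\tilde{\mathbb E}\sigma^2/\varepsilon-\eta\,\widetilde{\operatorname{Var}}\mu.$$
By the law of total variance,
$$V(h):=\sum_jq_jh_j^2-(q\cdot h)^2=\tilde{\mathbb E}\sigma^2+\widetilde{\operatorname{Var}}\mu.$$

The range of $U$ on the cube has length at most $1$, so the weight $fe^{\eta U}$ varies by a factor of at most $Ke^\eta$. Lemma 2 therefore gives
$$\widetilde{\operatorname{Var}}\mu\le\tilde{\mathbb E}(\mu-k)^2\le1.19\,K\,\tilde{\mathbb E}\sigma^2/\varepsilon.$$
Since $\eta+1/\kappa=5/(6K)$, for all $d$ and $h$ we have
$$\partial_h^2A-\frac{V(h)}\kappa\ge\frac{\tilde{\mathbb E}\sigma^2}{\varepsilon}\Big(1-\frac\varepsilon\kappa-\frac56\cdot1.19\Big)\ge0.\tag{6}$$

*Step 2: convexity.* Let $N_\varepsilon(y)=\exp\big(A(\kappa\ln y-\alpha)/\kappa\big)$, with the logarithm taken coordinatewise. Along a line $y+sz$, the $j$-th argument of $A$ has first derivative $h_j=\kappa z_j/y_j$ and second derivative $-h_j^2/\kappa$ at $s=0$. By (6),
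$$\frac{N_\varepsilon''}{N_\varepsilon}=\frac{\partial_h^2A}\kappa-\frac{\sum_jq_jh_j^2}{\kappa^2}+\frac{(q\cdot h)^2}{\kappa^2}=\frac1\kappa\Big(\partial_h^2A-\frac{V(h)}\kappa\Big)\ge0.$$
So $N_\varepsilon$ is convex. As $\varepsilon\to0$, $L$ tends uniformly to the maximum. Hence $N_\varepsilon\to N$ pointwise, and $N$ is convex.

*Step 3: the supporting plane.* Taking $j=J$ in the maximum gives $X_y\le-\kappa\ln y_J$. Since $\eta\kappa=2/3$,
$$N(y)\ge\underline N(y):=\Big(\sum_jp_jy_j^{-2/3}\Big)^{-3/2}.$$
We have $N(\mathbf 1)=\underline N(\mathbf 1)=1$ and $\nabla\underline N(\mathbf 1)=p$. By convexity, for $0<s\le1$,
$$N(y)-1\ge\frac{N(\mathbf 1+s(y-\mathbf 1))-1}s\ge\frac{\underline N(\mathbf 1+s(y-\mathbf 1))-1}s.$$
The right side tends to $p\cdot y-1$ as $s\to0$, which proves the claim for positive $y$.

If $y$ has zero coordinates, apply the result to $y+s\mathbf 1$ and let $s\downarrow0$, using Fatou's lemma. ∎

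#### Proposition 2

$Z_1(n)\ge e^{-\Lambda/2}$.

**Proof.** Form a $T'\times T'$ matrix with $n_j$ copies of the column $(p_{tj}/n_j)_{t\le T'}$ for each $j$ with $n_j>0$. It is doubly stochastic. Each sequence of options with counts $n$ corresponds to $\prod_jn_j!$ permutations, so the permanent equals $Z_1(n)\prod_jn_j!/n_j^{n_j}$.

Let $\varphi(m)=m!\,e^m/m^m$, with $\varphi(0)=1$. This function is increasing, and $\varphi(m)\le e\sqrt m$ for $m\ge1$ by Stirling's inequality. The permanent inequality, together with $n_0\le T'$ and $n_j\le B_j$, gives
$$Z_1(n)\ge\frac{\varphi(T')}{\prod_{j=0}^M\varphi(n_j)}\ge\prod_{j=1}^M\frac1{\varphi(B_j)}\ge e^{-\Lambda/2}.\qquad∎$$

#### Proposition 3

On every input, Algorithm 1 is feasible and fills each campaign with $\bar n_j=B_j$. Let $Y_t$ be the function of Proposition 1 for $(p_t,y_t)$, evaluated at $v_t$. Then
$$\mathrm{Reg}\le\sum_{t=1}^T\ell_t,\tag{7}$$
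$$\sum_{t=1}^T\ell_t\le K\Lambda+\sum_{t=1}^TY_t.\tag{8}$$

**Proof.** By (2), $p_t\cdot y_t=Z_t(b_t)$. If this is positive, some score is finite, so the chosen option has $Z_{t+1}(b_{t+1})=y_{tj_t}>0$. Proposition 2 starts the induction, and we obtain $Z_{T+1}(b_{T+1})>0$.

It follows that $b_{T+1}\ge0$, so campaign $j$ receives at most $n_j\le B_j$ impressions. If $\bar n_j=B_j$, the fictitious periods give option $j$ probability zero. Then $b_{T+1,j}=0$ and the campaign is filled.

By (1), the algorithm attains equality in (3). Applying (3) to the hindsight assignment, whose losses are nonnegative, gives (7).

By the choice of $j_t$,
$$Y_t=\ell_t-\kappa\ln Z_{t+1}(b_{t+1})+\kappa\ln Z_t(b_t).$$
Sum over $t$, and use $Z_{T+1}\le1$ and Proposition 2, to obtain (8). ∎

#### Theorem 1

Let $Q_1,\dots,Q_T$ be arbitrary $K$-regular laws, and let the budgets be arbitrary positive integers. Algorithm 1 has the following properties.

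1. On every input it respects all budgets, and it delivers exactly $B_j$ impressions whenever $\bar n_j=B_j$.
2. For every arrival process on $[0,1]^M$,
$$\mathbb E\,\mathrm{Reg}\le K\Lambda+\sum_{t=1}^T\mathbb E\,\Delta_K(P_t,Q_t).$$
3. If the forecast is exact, the expected total quality is at least $\min D-K\Lambda$, the expected regret is at most $K\Lambda$, and
$$\Pr\big(\mathrm{Reg}\ge K\Lambda+3Kx\big)\le e^{-x}\qquad(x\ge0).$$

**Proof.** Part 1 is contained in Proposition 3.

Given the past, $y_t$ is fixed. Then $Y_t$ is a constant plus a difference of two $1$-Lipschitz functions of $v_t$. Proposition 1 and Lemma 3 give $\mathbb E[Y_t\mid\text{past}]\le\Delta_K(P_t,Q_t)$. With (7) and (8), this proves part 2.

If the forecast is exact, the same argument gives $\mathbb E\sum_t\ell_t\le K\Lambda$. Equality in (3) then gives the bound on total quality, and (7) gives the bound on expected regret.

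In that case Proposition 1 also gives $\mathbb E[e^{\eta Y_t}\mid\text{past}]\le1$, so $\mathbb E\exp(\eta\sum_tY_t)\le1$. Markov's inequality, (7) and (8) yield the tail bound. ∎

#### Corollary 1

Suppose $P_t$ and $Q_t$ are products of beta laws with parameter vectors $\theta_t,\hat\theta_t\in[2,\infty)^{2M}$. Then Algorithm 1 with $K=1$ satisfies
$$\mathbb E\,\mathrm{Reg}\le\Lambda+3\sum_t\mathbb E\|\theta_t-\hat\theta_t\|_2^2.$$

**Proof.** Let $\Phi(\theta)$ be the logarithm of the normalizing constant of the product law. Its Hessian is block diagonal, and the blocks are the covariance matrices of $(\ln v_j,\ln(1-v_j))$. Each variance is at most the trigamma function at $2$, which equals $\pi^2/6-1<0.65$. So the Hessian has norm at most $1.3$, and
$$H^2(P_t,Q_t)=2-2\exp\Big(\Phi\big(\tfrac{\theta_t+\hat\theta_t}2\big)-\tfrac{\Phi(\theta_t)+\Phi(\hat\theta_t)}2\Big)\le\tfrac{1.3}4\|\theta_t-\hat\theta_t\|_2^2.$$
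Apply Theorem 1 with $\Delta_1\le8H^2$. ∎

#### Theorem 2

There is a universal $c>0$ with the following property. Let $B$ be any budget vector, $S=\sum_jB_j$, $T\ge2S$ and $\mathcal E\ge0$. There is a $1$-regular forecast such that, for every online algorithm, some sequence of independent arrivals with $\sum_t\Delta_1(P_t,Q_t)\le\mathcal E$ gives
$$\mathbb E\,\mathrm{Reg}\ge c\big(\Lambda+\min\{\mathcal E,S\}\big).$$

**Proof.** Split the first $2S$ periods into two blocks of length $S$. In each block, let $B_j$ periods belong to campaign $j$. In such a period, the forecast makes $v_j$ uniform on $[0,1]$ and all other qualities zero. After period $2S$, all qualities are zero. These laws are log-concave, hence $1$-regular.

Fix an algorithm, and let $R^*$ be its worst expected regret over the allowed arrivals.

*Exact forecast.* The hindsight problem separates over campaigns. On the periods of campaign $j$, the algorithm acts as a randomized single-campaign policy. Lemma 4 gives
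$$R^*\ge c_0\Lambda.\tag{9}$$

*Perturbed arrivals.* Let $\delta^2=\min\{1,3\mathcal E/(8S)\}$ with $\delta\ge0$. Define $P^\pm$ by replacing the uniform density in the second block with $1\pm\delta(2v-1)$. These laws are also log-concave. Each changed period has $H^2\le\int_0^1\delta^2(2v-1)^2dv=\delta^2/3$, so the total error is at most $\mathcal E$.

Let $s\ge0$ solve $2s=\delta(1/4-s^2)$. Then $s\le1/8$, and hence $s\ge\delta/9$. Under $P^\pm$, give every campaign the price $\alpha^\pm=1/2\pm s$. The expected number of wins of campaign $j$ is
$$B_j\big[1\mp2s\pm\delta(1/4-s^2)\big]=B_j.$$
So these prices minimize the dual for $P^\pm$. Call the minimum $D^\pm$.

Theorem 1, applied with the exact forecast $P^\pm$, shows that $\mathbb E^\pm\mathrm{OPT}\ge D^\pm-\Lambda$. Let $\ell_t^\pm$ be the losses of the fixed algorithm at the prices $\alpha^\pm$. By (3),
$$\mathbb E^\pm\mathrm{Reg}\ge\mathbb E^\pm\sum_{t\le S}\ell_t^\pm-\Lambda.$$

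The qualities and decisions in the first block have the same joint law under both signs. Consider a period of campaign $j$ in that block, with quality $v\in[\alpha^-,\alpha^+]$. Choosing $j$ gives $\ell_t^+=\alpha^+-v$, and any other choice gives $\ell_t^-\ge v-\alpha^-$. Thus
$$\mathbb E(\ell_t^++\ell_t^-)\ge\int_{\alpha^-}^{\alpha^+}\min\{\alpha^+-v,\,v-\alpha^-\}\,dv=s^2.$$
Averaging over the two signs,
$$R^*\ge\frac{Ss^2}2-\Lambda\ge\frac{\min\{\mathcal E,S\}}{432}-\Lambda.$$
Together with (9), this gives $\Lambda+\min\{\mathcal E,S\}\le(432+433/c_0)R^*$. ∎

#### Theorem 3

Fix a beta law with both parameters at least $2$. There is $c>0$ such that the following holds for every large even $T$, with $M=2$ and $B_1=B_2=T/2$. For some known i.i.d. law whose two marginals are this beta law, every online algorithm has $\mathbb E\,\mathrm{Reg}\ge c\sqrt T$.

**Proof.** We adapt the rare-type construction of Arlotto and Gurvich (2019). Let $F$ be the beta distribution function, and put $g=1/(4\max F')$.

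Draw $u$ uniformly from $[0,1)$. If $u\in[\frac14,\frac12)\cup[\frac34,1)$, declare a *tie* with probability $4/\sqrt T$. Set $u'=u$ for a tie, and $u'=u+\frac12\bmod1$ in all other cases. The tie probability is invariant under this shift, so $u'$ is uniform. Hence $v=(F^{-1}(u),F^{-1}(u'))$ has the required marginals.

A tie has probability $2/\sqrt T$ and quality at least $g$. Any other impression favors one campaign by at least $g$, and each campaign is favored with probability $\frac12-1/\sqrt T$.

By Chebyshev's inequality, for large $T$ the following holds with probability at least $1/2$: the first $T/2$ periods contain at least $\sqrt T/2$ ties, and each campaign is favored within $2\sqrt T$ of $T/4$ times in those periods.

Condition on such a history, including the algorithm's decisions. The algorithm has given at least $\sqrt T/6$ ties to one option $i\in\{0,1,2\}$. Let $j=\max\{i,1\}$. By the central limit theorem for the second half, with conditional probability bounded below by a positive constant, the total number of impressions favoring $j$ lies in $[T/2-\sqrt T/12,\,T/2]$.

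On this event, at most $T/2$ impressions favor either campaign. The hindsight solution therefore assigns every impression at its larger quality, using the ties to fill the remaining capacity. If $i=0$, the algorithm loses at least $g$ on each discarded tie. If $i=j$, it must deny campaign $j$ at least $\sqrt T/12$ impressions that favor it. In both cases $\mathrm{Reg}\ge g\sqrt T/12$. Since $\mathrm{Reg}\ge0$ always, the theorem follows. ∎
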